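\documentclass[]{article}
\usepackage{times,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{On Linearizing the $l_p$ Radial Basis Kernel for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-scale kernel methods replace a kernel by an inner product of $k$ random features. For the radial basis kernel $\exp(-\|x-y\|_p^p)$ on $\mathbb{R}^D$, $k=O(1/\delta^2)$ features give error $\delta$ when $p\le 2$. When $p>2$ the kernel is indefinite, and the known signed Fourier features need $k=e^{\Theta(D)}$ even for constant error.

We determine $\log k$ up to a constant factor, for every real $p>2$. If the data have $l_p$ norm at most $R\le\infty$, $N=\min\{D,R^p\}$, and $e^{-N}\le\delta\le1/3$, then the optimal number of features is
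\[
\exp\Big(\Theta_p\big(N^{1/2-1/p}\,(\log 1/\delta)^{1/2+1/p}\big)\Big).
\]
For $p=4$, constant error and unrestricted data, this is $e^{\Theta(D^{1/4})}$. If the marginal norms are bounded, $k$ is bounded independently of $D$.

Our features are cosines of normal random projections of coordinatewise transformed data. They are slightly biased, and they have to be: unbiased features need $k=e^{\Omega(N)}$. The lower bounds hold for all feature maps, including those that depend on the data.
\end{abstract}

\section{Introduction}

This paper asks how many inner products are needed to express a kernel built on the $l_p$ distance when $p>2$.

Li \cite{Li08} observed that, for even $p$, the distance
\[
d(x,y)=\sum_{i=1}^D|x_i-y_i|^p
\]
splits into two marginal norms and $p-1$ inner products of coordinatewise powers, which can be estimated by normal random projections; see also \cite{LMS10}. Kernel methods are among the motivations in \cite{Li08}, where a footnote proposes using the radial basis kernel
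\[
K(x,y)=e^{-d(x,y)}
\]
with $p>2$, although it violates Mercer's condition. To train a linear model in place of the kernel machine, we need an inner product that estimates $K$ itself. It is natural to ask whether the decomposition into inner products survives the exponential, and at what cost.

For $p\le2$, random Fourier features \cite{RR07} solve the problem with $O(1/\delta^2)$ features in any dimension. For $p>2$ the obstruction goes back to Schoenberg \cite{Sch38}. In fact, no nonconstant continuous function of $\|x-y\|_p$ is positive definite once $D\ge3$ \cite{Kol92,Zas93}, and $l_p$ does not embed uniformly into Hilbert space \cite{AMM85}. These results do not give the cost of an \emph{indefinite} inner product.

Random features for indefinite kernels have been obtained by fitting a positive definite surrogate \cite{PYK15}, or by sampling the Fourier transform as a signed measure \cite{LHCS21,WLC26}. The second method is unbiased and applies to $K$. However, $K$ is a product of $D$ indefinite factors, so the signed measure has total variation $a_p^D$ with $a_p>1$, and $e^{\Theta(D)}$ features are used. For even $p$ and $\|x\|_p\le R$, one can instead expand the exponential of the decomposition in \cite{Li08}, at a cost of $\exp(O(R^pD^{1/2-1/p}))$. We are not aware of a better construction, or of a lower bound for this kernel that covers arbitrary features.

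To state our result, fix a real $p>2$ and $1\le R\le\infty$, and let $\mathcal{X}=\{x\in\mathbb{R}^D:\|x\|_p\le R\}$. An \emph{estimator with $k$ features} is
\[
\hat K(x,y)=u(x)^{\mathrm T}v(y),
\]
where $u,v:\mathcal{X}\to\mathbb{R}^k$ are random maps with any joint distribution. Let $k_p(D,R,\delta)$ be the least $k$ for which some such estimator satisfies
\[
\E\big(\hat K(x,y)-K(x,y)\big)^2\le\delta^2\qquad\text{for all }x,y\in\mathcal{X}.
\]
Throughout, we write
\[
N=\min\{D,R^p\},\qquad L=\log(1/\delta),\qquad m_*=N^{1/2-1/p}L^{1/2+1/p}.
\]
The letters $c,C,C_0,C_1$ denote positive constants depending only on $p$; the values of $c$ and $C$ may change from line to line.

\begin{theorem}\label{thm_main}
If $e^{-N}\le\delta\le1/3$, then
\[
c\,m_*\ \le\ \log\big(2k_p(D,R,\delta)\big)\ \le\ C\,m_*.
\]
\end{theorem}

A bandwidth needs no separate treatment, because passing to $e^{-\gamma d}$ only replaces $R^p$ by $\gamma R^p$. The exponential cost comes entirely from the inner product form. A sketch of size $D^{1-2/p}\,\mathrm{poly}(\log D,1/\delta)$ estimates $d$ with relative error $\delta$ \cite{IW05}, and one may exponentiate afterwards.

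\subsection{The Methodology}

Only the pairs with $d\le L$ matter, since $K<\delta$ for the others. We find a squared Hilbert distance $w$ that compensates for the indefinite part of the kernel, and that is at most about
\[
B=N^{1-2/p}L^{2/p}
\]
on these pairs. Roughly speaking, this makes the $B$-th root of $K$ cheap. Raising the root to the power $B$ would cost $e^{O(B)}$, but a Chebyshev polynomial of degree $O(\sqrt{BL})=O(m_*)$ does the same job up to error $\delta$.

For the lower bound, we perturb all coordinates of a random point slightly and resample about $s$ of them. The average of $\hat K$ over such pairs is nearly a polynomial in $s$ of degree $O(\log (k/\delta))$, on an interval of length about $B$. The average of $K$ decays exponentially in $s$, which forces the degree to be $\Omega(\sqrt{BL})$.

Several ingredients are known. The approximation of a high power is due to Newman and Rivlin \cite{NR76}; see \cite{SV14}, and see \cite{AA22} for the optimal degree of $e^{-t}$ and its use for the Gaussian kernel. Our second polynomial is a version of the small-error polynomial for OR in \cite{BCWZ99}. Complex powers were used as features for positive definite homogeneous kernels in \cite{VZ12}, and were combined with Fourier features in \cite{VVZJ10}. Passing from a trace norm to a univariate polynomial is Razborov's method \cite{Raz03}, and hiding a large coordinate among many small ones is the hard case for $l_p$ sketching \cite{SS02,BJKS02}. The steps specific to the present problem are Lemmas \ref{lem_cutoff}, \ref{lem_basic}, \ref{lem_margin} and \ref{lem_average}.

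\subsection{Paper Organization}

Section \ref{sec_mixture} reduces the construction of features to approximation by signed mixtures of Gaussian kernels. Section \ref{sec_upper} builds the mixtures, first for unrestricted data and then using the margins. Section \ref{sec_lower} proves the lower bound. Section \ref{sec_radial} treats other functions of the $l_p$ distance. Most proofs are in the appendices.

\section{Normal Random Projections for Signed Mixtures}\label{sec_mixture}

Call a function $w(x,y)$ \emph{Euclidean} if $w(x,y)=\|\eta(x)-\eta(y)\|^2$ for some map $\eta$ into a separable real Hilbert space. Non-negative combinations of Euclidean functions are Euclidean. We call $e^{-w}$ a \emph{Gaussian kernel}. A \emph{mixture of weight $A$} is a finite sum
\[
H(x,y)=\sum_l a_l\,e^{-\|\eta_l(x)-\eta_l(y)\|^2},\qquad a_l\in\mathbb{R},\qquad \sum_l|a_l|\le A.
\]
Multiplying a mixture by a Gaussian kernel gives a mixture of the same weight. Two kernels are \emph{within $\epsilon$} if they differ by at most $\epsilon$ on every pair in $\mathcal{X}$.

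\subsection{The Estimator}

Let $A=\sum_l|a_l|$. Independently for $j=1,\dots,k$, draw an index $l_j$ with probabilities $|a_l|/A$, a sequence $r_j$ of i.i.d.\ $N(0,1)$ variables, and a uniform phase $U_j\in[0,2\pi]$. Put
\[
u_j(x)=\sqrt{\frac{2A}{k}}\cos\Big(\sqrt2\,\langle r_j,\eta_{l_j}(x)\rangle+U_j\Big),\qquad v_j(x)=\sgn(a_{l_j})\,u_j(x).
\]

\begin{lemma}\label{lem_estimator}
$\E\hat K(x,y)=H(x,y)$ and $\mathrm{Var}\,\hat K(x,y)\le4A^2/k$.
\end{lemma}
\begin{proof}
The average of $2\cos(\alpha+U)\cos(\beta+U)$ over $U$ is $\cos(\alpha-\beta)$, and $\E\cos(\sqrt2\langle r,z\rangle)=e^{-\|z\|^2}$. Hence $\hat K$ is an average of $k$ independent terms, each with mean $H$ and absolute value at most $2A$.
\end{proof}

By Hoeffding's inequality, a further factor $O(\log n)$ in $k$ controls the error on all pairs of $n$ points at once.

\subsection{Recovering the Kernel from Its Small Powers}

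For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. In the next two lemmas, $\delta\le1/3$, $B\ge L$ is an integer, and
\[
m=\big\lceil7\sqrt{BL}\,\big\rceil .
\]

\begin{lemma}\label{lem_poly}
There are polynomials $P$ and $Q$ of degree at most $m$, with $\|P\|_1,\|Q\|_1\le3^m$, such that
\begin{align*}
\big|P(e^{-t/B})-e^{-t}\big|&\le2\delta&&\text{for all real }t\ge0,\\
\big|Q(e^{-t/B})-\mathbf{1}\{t=0\}\big|&\le3\delta&&\text{for all integers }t\ge0.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app_poly}.
\end{proof}

Each polynomial will express $K$ through kernels $H_0,\dots,H_m$, where $H_j$ becomes tractable only after multiplication by a damping factor $e^{-jw/B}$. The next lemma removes the damping at a cost of $e^{O(m)}$.

\begin{lemma}\label{lem_cutoff}
Let $w$ be Euclidean on $\mathcal{X}$, with $w(x,y)\le B$ whenever $d(x,y)\le L$. Suppose that
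\begin{enumerate}
\item $K$ is within $3\delta$ of $\sum_{j=0}^mq_jH_j$, where $\sum_j|q_j|\le3^m$;
\item each $e^{-jw/B}H_j$ is within $\epsilon$ of a mixture of weight $A$.
\end{enumerate}
Then $K$ is within $4\delta+3^{11m}\epsilon$ of a mixture of weight $3^{11m}A$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_cutoff}.
\end{proof}

\section{Constructing the Mixtures}\label{sec_upper}

We show that, for every $\delta\le1/3$,
\begin{equation}\label{eqn_goal}
K\text{ is within }5\delta\text{ of a mixture of weight }e^{C(m_*+L)}.
\end{equation}
This implies the upper bound in Theorem \ref{thm_main}. Indeed, apply (\ref{eqn_goal}) with $\delta/10$ in place of $\delta$, which multiplies $L$ by at most $4$, and let $A$ be the resulting weight. With $k=\lceil8A^2/\delta^2\rceil$, Lemma \ref{lem_estimator} gives bias at most $\delta/2$ and variance at most $\delta^2/2$. Thus $\log(2k)\le C(m_*+L)$, and $L\le m_*$ when $L\le N$.

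In both constructions we take
\[
B=\big\lceil C_1\big(N^{1-2/p}L^{2/p}+L\big)\big\rceil
\]
with $C_1$ sufficiently large, so that $m\le C(m_*+L)$.

\subsection{The Basic Strategy ($N=D$)}

Let $\rho(t)=1-e^{-|t|^p}$. Given $x$ and $y$, toss $D$ independent coins, the $i$-th showing heads with probability $\rho(x_i-y_i)$, and let $Z$ be the number of heads. Then
\[
K(x,y)=\Pr(Z=0),\qquad \E(1-\theta)^Z=\prod_{i=1}^D\big(1-\theta\rho(x_i-y_i)\big).
\]
For small $\theta$, a mild damping makes the last product exactly Gaussian.

\begin{lemma}\label{lem_basic}
There are $\theta_0>0$, depending only on $p$, and a Euclidean function $w$ on $\mathbb{R}^D$ with $w(x,y)\le C\|x-y\|_2^2$, such that
\[
e^{-\theta w(x,y)}\prod_{i=1}^D\big(1-\theta\rho(x_i-y_i)\big)
\]
is a Gaussian kernel for every $0\le\theta\le\theta_0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_basic}.
\end{proof}

By H\"older's inequality, $w\le CD^{1-2/p}d^{2/p}$, which is at most $B$ when $d\le L$. Let $q_j$ be the coefficients of $Q$, and put $H_j=\E\,e^{-jZ/B}$. Since $Z$ is an integer, $\sum_jq_jH_j=\E\,Q(e^{-Z/B})$ is within $3\delta$ of $K$. Moreover, $H_j=\E(1-\theta_j)^Z$ with
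\[
\theta_j=1-e^{-j/B}\le j/B\le8\sqrt{L/B}\le\theta_0 .
\]
Hence $e^{-jw/B}H_j=e^{-(j/B-\theta_j)w}\cdot e^{-\theta_jw}H_j$ is a Gaussian kernel. Lemma \ref{lem_cutoff}, with $A=1$ and $\epsilon=0$, proves (\ref{eqn_goal}) when $N=D$.

\subsection{Removing the Dimension Using Margins ($N=R^p$)}

Here we return to the decomposition in \cite{Li08}, in a form valid for all real $p$:
\[
|a-b|^p=\big(|a|^{p/2}-|b|^{p/2}\big)^2+I(a,b).
\]
The first term is Euclidean and contains both margins. The interaction $I$ vanishes when $ab=0$. For $p=4$ it is
\[
I(a,b)=8a^2b^2-4a^3b-4ab^3 .
\]
The unbalanced products $a^3b$ and $ab^3$ are what bring $D$ into the variances in \cite{Li08}, because $\|x\|_4$ does not control $\|x\|_2$. We suppress the unbalanced pairs with a complex parameter $\zeta$:
\[
d_\zeta(x,y)=\sum_{i=1}^D\big(|x_i|^{p/2}-|y_i|^{p/2}\big)^2+\sum_{i:\,x_iy_i\ne0}I(x_i,y_i)\left(\frac{2|x_iy_i|}{x_i^2+y_i^2}\right)^{\zeta}.
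\]
This is an entire function of $\zeta$, and $d_0=d$. For large real $\zeta$, the interaction is a superposition of inner products of the powers $|x_i|^{p/2+\ii s}$ and $\sgn(x_i)|x_i|^{p/2+\ii s}$, $s\in\mathbb{R}$. All these vectors have squared $l_2$ norm $\|x\|_p^p$, so the dimension no longer appears.

\begin{lemma}\label{lem_margin}
There is a Euclidean function $w$ such that
\begin{enumerate}
\item $w\le CR^{p-2}d^{2/p}$ on $\mathcal{X}$;
\item $|d_\zeta|\le w$ whenever $\mathrm{Re}\,\zeta\ge-1$;
\item $d_\zeta+w$ is Euclidean for every real $\zeta\in[p,2p]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app_margin}.
\end{proof}

We then recover the value at $\zeta=0$ by extrapolation. The following is a standard type of recovery formula for bounded analytic functions; cf.\ \cite{Osi76}.

\begin{lemma}\label{lem_extrapolate}
For each integer $J\ge1$ there are $\zeta_1,\dots,\zeta_J\in[p,2p]$ and real numbers $a_1,\dots,a_J$, with $\sum_l|a_l|\le C^J$, such that
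\[
\Big|G(0)-\sum_{l=1}^Ja_lG(\zeta_l)\Big|\le\Big(\frac{p}{p+1}\Big)^J
\]
for every function $G$ that is analytic and bounded by $1$ on $\{\mathrm{Re}\,\zeta>-1\}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_extrapolate}.
\end{proof}

Let $q_j$ be the coefficients of $P$, and put $H_j=e^{-jd/B}$. Then $\sum_jq_jH_j$ is within $2\delta$ of $K$. By part 1 of Lemma \ref{lem_margin}, $w\le B$ when $d\le L$. For fixed $j,x,y$, consider
\[
G(\zeta)=\exp\Big(-\frac jB\big(d_\zeta(x,y)+w(x,y)\big)\Big).
\]
By part 2, $|G|\le1$ on the half-plane. By part 3, each $G(\zeta_l)$ is a Gaussian kernel in $(x,y)$. Therefore $e^{-jw/B}H_j=G(0)$ is within $\epsilon=(p/(p+1))^J$ of a mixture of weight $C^J$. Since $L\le m$, some $J\le Cm$ makes $3^{11m}\epsilon\le\delta$. Lemma \ref{lem_cutoff} now proves (\ref{eqn_goal}) when $N=R^p$.

In particular, for fixed $R$, a number of features polynomial in $1/\delta$ suffices in every dimension.

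\section{A Lower Bound for Arbitrary Features}\label{sec_lower}

\subsection{The Hard Data}

Let $D_0=\lfloor N\rfloor$, let $M\ge2$ be an integer, and put
\[
\Gamma=\Big\{0,\frac1M,\dots,\frac{M-1}M\Big\}.
\]
After padding with zeros, the grid $\Gamma^{D_0}$ lies in $\mathcal{X}$. Note that these data are non-negative.

For $s\ge0$, define a random pair $(X,Y)$ as follows, and write $\E_s$ for its expectation. The point $X$ is uniform on the grid. Independently for each $i$:
\begin{itemize}
\item with probability $1-e^{-s/D_0}$, $Y_i$ is a fresh uniform element of $\Gamma$;
\item otherwise, $Y_i-X_i$ is $1/M$, $0$, or $-1/M$ with probabilities $1/4,1/2,1/4$, except that a step out of $\Gamma$ is replaced by $0$.
\end{itemize}
For a real matrix $H$ with rows and columns indexed by the grid, let
\[
A(H)=M^{-D_0}\|H\|_{\mathrm{tr}},
\]
where $\|H\|_{\mathrm{tr}}$ is the sum of the singular values. If $\hat K$ has $k$ features and $\E\hat K(x,y)^2\le V$ on the grid, then $\|\hat K\|_{\mathrm{tr}}\le\sqrt k\,\|\hat K\|_{\mathrm F}$ and Jensen's inequality give
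\begin{equation}\label{eqn_trace}
A(\E\hat K)\le\sqrt{kV}.
\end{equation}

\begin{lemma}\label{lem_average}
Let $B=D_0/M^2$. For every $H$ and every integer $m\ge1$, there is a polynomial $P$ of degree less than $m$ such that
\[
\big|\E_sH(X,Y)-P(s)\big|\le2^{-m}A(H),\qquad0\le s\le B.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app_average}.
\end{proof}

\begin{lemma}\label{lem_lower}
Let $\delta\le1/3$ and $D_0\ge C_0L$, where $C_0$ is sufficiently large, and let $M=\lceil(10D_0/L)^{1/p}\rceil$. If an estimator with $k$ features satisfies $|\E\hat K-K|\le\delta$ and $\E\hat K^2\le V$ on all pairs of grid points, then
\[
kV\ge\exp\Big(c\,D_0^{1/2-1/p}L^{1/2+1/p}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app_lower}.
\end{proof}

We can now finish the proof of Theorem \ref{thm_main}. An estimator with mean squared error at most $\delta^2$ has bias at most $\delta$, and we may take $V=4$. Also $D_0\ge N/2$ and $\log(2k)\ge\frac12\log(4k)$. If $D_0\ge C_0L$, Lemma \ref{lem_lower} gives the lower bound directly.

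Otherwise, put $L'=D_0/C_0<L$. If $L'\ge\log3$, apply the lemma with the larger error $e^{-L'}$. This gives $\log(2k)\ge cN\ge cm_*$. If $L'<\log3$, then $m_*\le N\le C$, and $\log(2k)\ge\log2$ suffices. \hfill$\Box$

\subsection{Unbiased and Data-Dependent Features}

An unbiased estimator meets the bias condition of Lemma \ref{lem_lower} with $L=D_0/C_0$. If its variance is at most $1$, it therefore has $k\ge e^{cN}$ features for all large $N$. On $\mathbb{R}^D$, signed Fourier features are thus optimal among unbiased estimators, up to the constant in the exponent. Allowing any fixed bias lowers the exponent from $D$ to $D^{1/2-1/p}$.

The lemma concerns one fixed data set, so it also covers deterministic factorizations computed from the whole kernel matrix. For $\delta=1/3$ the grid has $n=e^{\Theta(D_0\log D_0)}$ points. Hence, for arbitrarily large $n$, there are $n$ points for which every matrix entrywise within $1/3$ of the kernel matrix has rank at least
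\[
\exp\Big(c\,(\log n/\log\log n)^{1/2-1/p}\Big).
\]
For $p\le2$, rank $O(\log n)$ always suffices.

\section{Other Radial Kernels}\label{sec_radial}

One might hope to do better with another function of the distance, such as $e^{-\|x-y\|_p}$ or $(1+\|x-y\|_p^2)^{-1}$. At constant accuracy, the choice does not affect the order of $\log k$.

\begin{theorem}\label{thm_radial}
Let $\varphi:[0,\infty)\to\mathbb{R}$ be continuous, with $\varphi(0)=1$ and $\varphi(r)\to0$ as $r\to\infty$. Fix $0<\delta<1/2$. As $N\to\infty$, the least number of features that estimate $\varphi(\|x-y\|_p)$ with mean squared error at most $\delta^2$ on every pair in $\mathcal{X}$ is
\[
\exp\big(\Theta(N^{1/2-1/p})\big),
\]
where the constants depend only on $p$, $\varphi$ and $\delta$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_radial}.
\end{proof}

The range of $\delta$ is the largest possible. If $0\le\varphi\le1$, the constant $1/2$ has error $1/2$ and uses one feature.

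\section{Conclusions}

For $p>2$, the $l_p$ radial basis kernel can be written approximately as an inner product of $e^{\Theta(m_*)}$ features, and of no fewer. For $p=4$ and constant error, this improves $e^{\Theta(D)}$ to $e^{\Theta(\min\{D^{1/4},R\})}$. Theorems \ref{thm_main} and \ref{thm_radial} may be read as a quantitative form of the negative answer to Schoenberg's problem.

We have not optimized the constants, which are large in our construction, and we have not run experiments. The leading constant in the exponent remains open. For $\delta<e^{-N}$, our upper bound is $\delta^{-C}$, and we have not proved a matching lower bound in that range.

\appendix

\section{Proof of Lemma \ref{lem_poly}}\label{app_poly}

Let $T_n$ be the Chebyshev polynomial, $T_n(\cos\phi)=\cos n\phi$. The recurrence $T_{n+1}(\tau)=2\tau T_n(\tau)-T_{n-1}(\tau)$ gives $\|T_n\|_1\le3^n$. If $S$ is a sum of $B$ independent random signs, then $\cos^B\phi=\E\cos S\phi$, that is, $\tau^B=\E\,T_{|S|}(\tau)$. Define
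\[
P(\tau)=\E\Big[T_{|S|}(\tau)\,\mathbf{1}\big\{|S|\le\sqrt{2BL}\big\}\Big].
\]
On $[0,1]$ we have $|P|\le1$, and Hoeffding's inequality gives $|P(\tau)-\tau^B|\le2e^{-L}=2\delta$.

For integers $1\le j\le L$, let $n_j=\lceil2\sqrt{B/j}\,\rceil$. Since $j\le B$,
\[
1-\cos\frac{\pi}{2n_j}\le\frac{\pi^2j}{32B}\le\frac{j}{2B}\le1-e^{-j/B}.
\]
So there is $b_j\in(0,1]$ with $b_j(1-e^{-j/B})=1-\cos(\pi/(2n_j))$. Define
\[
Q(\tau)=P(\tau)\prod_{1\le j\le L}T_{n_j}(1-b_j+b_j\tau).
\]
The $j$-th factor is bounded by $1$ on $[0,1]$, equals $1$ at $\tau=1$, and vanishes at $\tau=e^{-j/B}$. Thus $|Q(1)-1|\le2\delta$, and $Q(e^{-t/B})=0$ for integers $1\le t\le L$. For $t>L$ we have $|Q(e^{-t/B})|\le e^{-t}+2\delta\le3\delta$. Finally,
\[
\sqrt{2BL}+\sum_jn_j\le\sqrt{2BL}+4\sqrt{BL}+L\le m.
\]
This bounds both degrees. It also gives $\|P\|_1,\|Q\|_1\le3^m$, because $\|\cdot\|_1$ is submultiplicative and $\|1-b_j+b_j\tau\|_1=1$.

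\section{Proof of Lemma \ref{lem_cutoff}}\label{app_cutoff}

We use a cutoff polynomial that is divisible by $\tau^m$:
\[
\chi(\tau)=\sum_{r=m}^{10m}\binom{10m}{r}\tau^r(1-\tau)^{10m-r}=\sum_{r=m}^{10m}\chi_r\tau^r .
\]
We have $\|\chi\|_1\le\sum_r\binom{10m}{r}2^{10m-r}\le3^{10m}$. On $[0,1]$, $\chi$ is a binomial tail probability, so $0\le\chi\le1$. For $1/e\le\tau\le1$, Hoeffding's inequality gives
\[
1-\chi(\tau)\le\exp\big(-20m(1/e-1/10)^2\big)\le e^{-m}\le\delta.
\]
Substitute $\tau=e^{-w/B}$. If $d\le L$, then $\tau\ge1/e$. If $d>L$, then $K\le\delta$. In both cases $(1-\chi(\tau))K\le\delta$. Hence $K$ is within $4\delta$ of
\[
\chi(e^{-w/B})\sum_{j=0}^mq_jH_j=\sum_{r=m}^{10m}\sum_{j=0}^m\chi_rq_j\;e^{-(r-j)w/B}\cdot\big(e^{-jw/B}H_j\big).
\]
Since $r\ge j$, the factor $e^{-(r-j)w/B}$ is a Gaussian kernel, and in particular it is at most $1$. Replace each $e^{-jw/B}H_j$ by its approximating mixture. As $\sum_{r,j}|\chi_rq_j|\le3^{11m}$, the result has the stated error and weight.

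\section{Proof of Lemma \ref{lem_basic}}\label{app_basic}

We first record a Fourier estimate, which is used again in Appendix \ref{app_margin}. Let $f=f_0+f_1$ be real, even and continuous. Assume that $f_0$ is a Schwartz function, and that $f_1$ is smooth away from $0$ with
\begin{equation}\label{eqn_symbol}
|f_1^{(j)}(t)|\le C|t|^{p-j}e^{-|t|},\qquad t\ne0,\quad 0\le j\le J:=\lceil p\rceil+2.
\end{equation}
Then, for a real even function $\hat f$,
\begin{equation}\label{eqn_fourier}
f(t)=\int_{\mathbb{R}}\cos(st)\hat f(s)\dd s,\qquad|\hat f(s)|\le C'(1+|s|)^{-1-p}.
\end{equation}
Here $C'$ depends only on $p$, the constant in (\ref{eqn_symbol}), and finitely many Schwartz seminorms of $f_0$.

By Fourier inversion, it suffices to bound the transform of $f_1$ for $|s|\ge1$. Fix an even smooth function $\vartheta$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\vartheta(st)f_1(t)$ has $L_1$ norm $O(|s|^{-1-p})$. The $J$-th derivative of $(1-\vartheta(st))f_1(t)$ is supported on $|t|\ge1/|s|$ and is $O(|t|^{p-J})$, so its $L_1$ norm is $O(|s|^{J-p-1})$. Integrating by parts $J$ times proves (\ref{eqn_fourier}).

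Apply this to $f(t)=e^{-|t|^p}$, with $f_0=\vartheta$. We get
\[
\rho(t)=\int\cos(st)\dd\mu(s),
\]
where $\mu$ is the unit point mass at $0$ minus $\hat f(s)\dd s$. This signed measure is symmetric, and its total mass is $\rho(0)=0$. Put $M_0=|\mu|(\mathbb{R})\ge1$ and $M_2=\int s^2\dd|\mu|$. Both are finite, the second because $p>2$. Define
\[
\theta_0=\frac1{2M_0},\qquad\nu=\sum_{j\ge1}\frac{\theta_0^{j-1}}{j}|\mu|^{*j},\qquad w(x,y)=\sum_{i=1}^D\int\big(1-\cos s(x_i-y_i)\big)\dd\nu(s),
\]
where $*j$ denotes a convolution power. The measure $\nu$ is finite. Since $1-\cos s(a-b)=\frac12|e^{\ii sa}-e^{\ii sb}|^2$, the function $w$ is Euclidean. By symmetry, $\int s^2\dd|\mu|^{*j}=jM_0^{j-1}M_2$. Hence $\int s^2\dd\nu=2M_2$, and $w\le M_2\|x-y\|_2^2$.

For $0\le\theta\le\theta_0$, the signed measure $\mu_\theta=\sum_{j\ge1}\theta^j\mu^{*j}/j$ has total mass $0$ and satisfies $|\mu_\theta|\le\theta\nu$. Expanding the logarithm gives
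\[
-\log\big(1-\theta\rho(t)\big)=\int\cos(st)\dd\mu_\theta(s)=-\int(1-\cos st)\dd\mu_\theta(s).
\]
Therefore
\[
\theta w(x,y)-\sum_{i=1}^D\log\big(1-\theta\rho(x_i-y_i)\big)=\sum_{i=1}^D\int\big(1-\cos s(x_i-y_i)\big)\dd(\theta\nu-\mu_\theta)(s).
\]
The right side is Euclidean because $\theta\nu-\mu_\theta\ge0$.

\section{Proof of Lemma \ref{lem_margin}}\label{app_margin}

We work with one coordinate, $a=x_i$ and $b=y_i$, and sum over $i$ at the end. If $ab\ne0$, let $t=\log|a/b|$ and $\sigma=\sgn(ab)$. Then
\[
\frac{2|ab|}{a^2+b^2}=\frac1{\cosh t},\qquad I(a,b)=|ab|^{p/2}h_\sigma(t),
\]
where
\begin{align*}
h_+(t)&=|2\sinh(t/2)|^p-4\sinh^2(pt/4),\\
h_-(t)&=(2\cosh(t/2))^p-4\sinh^2(pt/4).
\end{align*}
Write $I_\zeta(a,b)=I(a,b)(\cosh t)^{-\zeta}$, with $I_\zeta=0$ when $ab=0$. For real $s$, define
\[
\phi_s(a)=|a|^{p/2+\ii s},\qquad\psi_s(a)=\sgn(a)|a|^{p/2+\ii s},\qquad\phi_s(0)=\psi_s(0)=0,
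\]
and the Euclidean functions
\begin{align*}
\Phi_s&=|\phi_s(a)-\phi_s(b)|^2=|a|^p+|b|^p-2|ab|^{p/2}\cos st,\\
\Psi_s&=|\psi_s(a)-\psi_s(b)|^2=|a|^p+|b|^p-2\sigma|ab|^{p/2}\cos st.
\end{align*}
The last terms are read as $0$ when $ab=0$. We take
\[
w(a,b)=C\Big(\Psi_0+\int_{\mathbb{R}}(\Phi_s+\Psi_s)(1+|s|)^{-1-p}\dd s\Big)
\]
with $C$ sufficiently large. This function is Euclidean.

\paragraph{Part 1.}
Since $p>2$, the functions $\phi_s$ and $\psi_s$ are continuously differentiable on $\mathbb{R}$. Their derivatives at $a$ have modulus at most $(p/2+|s|)|a|^{p/2-1}$. Also $\int(1+|s|)^{1-p}\dd s<\infty$. Hence
\[
w(a,b)\le C\max\{|a|,|b|\}^{p-2}|a-b|^2 .
\]
Summing over the coordinates and applying H\"older's inequality gives $w(x,y)\le C(2R^p)^{1-2/p}d(x,y)^{2/p}$.

\paragraph{Part 2.}
As $|t|\to\infty$, the leading terms $e^{p|t|/2}$ in $h_\pm$ cancel, so $h_\pm(t)=O(e^{(p/2-1)|t|})$. Near $0$ we have $h_+(t)=O(t^2)$. Consequently, for all $t$,
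\[
|h_+(t)|\cosh t\le C\sinh^2(pt/4),\qquad|h_-(t)|\cosh t\le C\cosh^2(pt/4).
\]
Now $\Psi_0=4|ab|^{p/2}\sinh^2(pt/4)$ if $\sigma=1$, and $\Psi_0=4|ab|^{p/2}\cosh^2(pt/4)$ if $\sigma=-1$. For $\mathrm{Re}\,\zeta\ge-1$ we thus have $|I_\zeta|\le|I|\cosh t\le C\Psi_0$. Since $d_\zeta(a,b)=\Phi_0+I_\zeta$ and $\Phi_0\le\Psi_0$, part 2 follows.

\paragraph{Part 3.}
Let $\zeta\in[p,2p]$. The functions $h_-(t)(\cosh t)^{-\zeta}$ and $\sinh^2(pt/4)(\cosh t)^{-\zeta}$ are Schwartz. The function $|2\sinh(t/2)|^p(\cosh t)^{-\zeta}$ satisfies (\ref{eqn_symbol}): it is $|t|^p$ times a smooth function, and at infinity it and its derivatives are $O(e^{-p|t|/2})$, with $p/2>1$. All these bounds are uniform in $\zeta$.

Apply (\ref{eqn_fourier}) to the half sum and the half difference of $h_\pm(t)(\cosh t)^{-\zeta}$. We obtain real functions $\alpha_\zeta,\beta_\zeta$, bounded by $C(1+|s|)^{-1-p}$, with
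\[
h_\sigma(t)(\cosh t)^{-\zeta}=\int\big(\alpha_\zeta(s)+\sigma\beta_\zeta(s)\big)\cos(st)\dd s.
\]
Setting $t=0$ and $\sigma=1$ shows that $\int(\alpha_\zeta+\beta_\zeta)=h_+(0)=0$. The terms $|a|^p+|b|^p$ therefore cancel in the following integral, and
\[
I_\zeta(a,b)=-\frac12\int\big(\alpha_\zeta(s)\Phi_s+\beta_\zeta(s)\Psi_s\big)\dd s .
\]
This also holds when $ab=0$, where both sides vanish. If the constant in $w$ is large enough, then $\Phi_0+I_\zeta+w$ is a superposition of the $\Phi_s$ and $\Psi_s$ with non-negative integrable weights. Hence it is Euclidean.

\section{Proof of Lemma \ref{lem_extrapolate}}\label{app_extrapolate}

The map $z=\zeta/(\zeta+2)$ takes the half-plane onto the unit disc and fixes $0$. It takes $[p,2p]$ onto $[\frac p{p+2},\frac p{p+1}]$, an interval of length $\lambda\in(0,1)$. We regard $G$ as a function of $z$, and put
\[
z_l=\frac p{p+2}+\frac{\lambda l}{J}\quad(1\le l\le J),\qquad b(z)=\prod_{l=1}^J\frac{z-z_l}{1-z_lz}.
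\]
For $z_J<r<1$, the residue theorem gives
\[
\frac1{2\pi\ii}\oint_{|z|=r}\frac{G(z)}{z\,b(z)}\dd z=\frac{G(0)}{b(0)}+\sum_{l=1}^J\frac{G(z_l)}{z_l\,b'(z_l)}.
\]
Since $|b|=1$ on the unit circle, letting $r\to1$ shows that the right side has modulus at most $1$. With the real coefficients $a_l=-b(0)/(z_lb'(z_l))$, the error in the lemma is thus at most $|b(0)|\le(p/(p+1))^J$. Moreover, $|b(0)/z_l|\le1$, and
\[
|b'(z_l)|\ge\prod_{j\ne l}|z_l-z_j|=\Big(\frac\lambda J\Big)^{J-1}(l-1)!\,(J-l)!\ge\Big(\frac\lambda{2J}\Big)^{J-1}(J-1)!\ge\Big(\frac\lambda{2e}\Big)^{J-1}.
\]
Hence $\sum_l|a_l|\le J(2e/\lambda)^{J-1}\le(4e/\lambda)^J$.

\section{Proof of Lemma \ref{lem_average}}\label{app_average}

Let $W$ be the transition matrix of the small step on $\Gamma$, and let $\Pi$ be the matrix with all entries $1/M$. The matrix $W$ is the identity minus one quarter of the Laplacian of a path with $M$ vertices. It is symmetric, with eigenvalues $\cos^2(\pi j/(2M))$, $0\le j<M$, where $j=0$ corresponds to the constant vector. For $j\ge1$ these eigenvalues lie in $[0,e^{-2/M^2}]$, because $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$.

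The transition matrix from $X_i$ to $Y_i$ is
\[
W_s=e^{-s/D_0}W+(1-e^{-s/D_0})\Pi .
\]
It has the same orthonormal eigenvectors as $W$. The constant vector keeps the eigenvalue $1$, and every other eigenvalue is multiplied by $e^{-s/D_0}$.

Let $e_\alpha$ range over the $D_0$-fold tensor products of these eigenvectors, and let $\xi_\alpha$ be the fraction of nonconstant factors in $e_\alpha$. The eigenvalue of $W_s^{\otimes D_0}$ on $e_\alpha$ is $\lambda_\alpha e^{-s\xi_\alpha}$, where $\lambda_\alpha$ does not depend on $s$ and $0\le\lambda_\alpha\le e^{-2B\xi_\alpha}$. Thus
\[
\E_sH(X,Y)=M^{-D_0}\,\mathrm{tr}\big(HW_s^{\otimes D_0}\big)=\sum_\alpha h_\alpha\lambda_\alpha e^{-s\xi_\alpha},\qquad h_\alpha=M^{-D_0}e_\alpha^{\mathrm T}He_\alpha .
\]
In any orthonormal basis, the absolute values of the diagonal entries sum to at most the trace norm. So $\sum_\alpha|h_\alpha|\le A(H)$.

Replace each $e^{-s\xi_\alpha}$ by its Taylor polynomial of degree $m-1$ at $s=0$. For $0\le s\le B$, the error in $\lambda_\alpha e^{-s\xi_\alpha}$ is at most
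\[
e^{-2B\xi_\alpha}\frac{(B\xi_\alpha)^m}{m!}=2^{-m}\,e^{-2B\xi_\alpha}\frac{(2B\xi_\alpha)^m}{m!}\le2^{-m}.
\]
Summing over $\alpha$ proves the lemma.

\section{Proof of Lemma \ref{lem_lower}}\label{app_lower}

We begin with two facts that hold for every $M\ge2$.

First, let $S$ be the number of coordinates with $|X_i-Y_i|\ge1/4$. It has a binomial distribution. At most $2\lceil M/4\rceil-1\le3M/4$ points of $\Gamma$ are at distance less than $1/4$ from a given point of $\Gamma$. Hence
\begin{equation}\label{eqn_far}
\E_sS\ge\tfrac14D_0\big(1-e^{-s/D_0}\big)\ge s/8,\qquad0\le s\le D_0 .
\end{equation}

Second, let $P$ have degree at most $m$, and let $0<2s_0\le B$. The extremal property of Chebyshev polynomials bounds $|P(0)|$ by $T_m(1+2s_0/(B-s_0))$ times the maximum of $|P|$ on $[s_0,B]$. Since $T_m(1+t)\le e^{m\sqrt{2t}}$ for $t\ge0$,
\begin{equation}\label{eqn_cheb}
|P(0)|\le\exp\Big(m\sqrt{8s_0/B}\Big)\max_{[s_0,B]}|P| .
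\end{equation}

Now take $M$ as in the lemma. Then $2\le M\le2(10D_0/L)^{1/p}$, so $B=D_0/M^2$ satisfies
\[
\tfrac1{40}L\,(D_0/L)^{1-2/p}\le B\le D_0 .
\]
Let $F(s)=\E_sK(X,Y)$. At $s=0$ we always have $d(X,Y)\le D_0/M^p\le L/10$, so $F(0)\ge\delta^{1/10}$. On the other hand, $K\le\exp(-4^{-p}S)$, and (\ref{eqn_far}) gives
\[
F(s)\le e^{-\kappa s}\quad(0\le s\le D_0),\qquad\kappa=\big(1-e^{-4^{-p}}\big)/8 .
\]
Put $s_0=4L/\kappa$. If $C_0$ is large, then $B\ge2s_0$. On $[s_0,B]$ we have $0\le F\le\delta^4\le\delta/10$.

Let $H=\E\hat K$, and let $m$ be the least positive integer with $2^{-m}A(H)\le\delta/10$. Lemma \ref{lem_average} gives a polynomial $P$ of degree less than $m$ with $|P-F|\le1.1\delta$ on $[0,B]$. So $|P|\le1.2\delta$ on $[s_0,B]$. Since $\delta^{-0.8}\ge3^{0.8}>2.3$,
\[
P(0)\ge\delta\big(\delta^{-0.9}-1.1\big)\ge\delta\big(2.3\,\delta^{-0.1}-1.1\big)\ge1.2\delta\,e^{L/10}.
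\]
By (\ref{eqn_cheb}),
\[
m\ge\frac L{10}\sqrt{\frac B{8s_0}}\ge c\,L\,(D_0/L)^{1/2-1/p}.
\]
If $C_0$ is large, this gives $m\ge20L>20$. The minimality of $m$ then yields
\[
A(H)>2^{m-1}e^{-L}/10\ge e^{m/4}.
\]
Together with (\ref{eqn_trace}), this proves the lemma.

\section{Proof of Theorem \ref{thm_radial}}\label{app_radial}

In this proof, constants may depend on $p$, $\varphi$ and $\delta$.

\paragraph{Upper bound.}
As a function of $\tau=e^{-r^p}$, $\varphi(r)$ extends continuously to $[0,1]$. By the Weierstrass theorem, $\varphi(\|x-y\|_p)$ is within $\delta/4$ of a fixed polynomial $\sum_{j=0}^Ja_jK(x,y)^j$. The constant $1$ is a Gaussian kernel. For $j\ge1$, we have $K(x,y)^j=K(j^{1/p}x,j^{1/p}y)$, and this rescaling multiplies $N$ by at most $j$. Apply (\ref{eqn_goal}) to each power, with a sufficiently small constant error. We obtain a mixture of weight $\exp(O(N^{1/2-1/p}))$ that is within $\delta/2$ of the kernel. Lemma \ref{lem_estimator} completes the construction.

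\paragraph{Lower bound.}
Let $\gamma=(1-2\delta)/8$. Choose $r_0\in(0,1)$ with $\varphi\ge1-\gamma$ on $[0,r_0]$, and use the grid with $M=\lceil D_0^{1/p}/r_0\rceil$. Then $B=D_0/M^2=\Theta(N^{1-2/p})$.

Let $F(s)=\E_s\varphi(\|X-Y\|_p)$. At $s=0$ the distance is at most $r_0$, so $F(0)\ge1-\gamma$. In general the distance is at least $S^{1/p}/4$, and the binomial variable $S$ satisfies $\Pr(S\le\E_sS/2)\le4/\E_sS$. Since $\varphi$ is bounded and tends to $0$, (\ref{eqn_far}) gives a constant $s_0$ such that $|F|\le2\gamma$ on $[s_0,D_0]$.

Let $\hat K$ have $k$ features and mean squared error at most $\delta^2$, and put $H=\E\hat K$. By (\ref{eqn_trace}), $A(H)=O(\sqrt k)$, so $2^{-m}A(H)\le\gamma$ for some $m=O(\log 2k)$. The polynomial from Lemma \ref{lem_average} satisfies
\[
P(0)\ge1-\delta-2\gamma=\delta+6\gamma,\qquad\max_{[s_0,B]}|P|\le\delta+3\gamma .
\]
For large $N$ we have $B\ge2s_0$, and (\ref{eqn_cheb}) gives $m=\Omega(\sqrt B)=\Omega(N^{1/2-1/p})$.

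\end{document}
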